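# A Floor on the Rate Matrix: Gradient Descent with O(D) Trained Parameters under a Deep Random Readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Edmonds [2026] studied networks $f_3(\mathbf W f_1(\mathbf a))$ with $\mathbf W\in\mathbb R^{M'\times M}$ and $D$ data points. He proved that gradient descent keeps the rate matrix $\mathbf R_t$ at full rank when $MM'\ge D$. Rank does not give convergence, and he asked whether $\lambda_{\min}(\mathbf R_t)\ge c\,\alpha_{\min}$ throughout training once $MM'\ge CD$.

We prove this floor when $f_3$ is a frozen fully connected network with standard Gaussian weights, one normalization layer, logarithmic depth and polynomial width. Its activation can be any standardized smooth nonlinearity with bounded derivatives, such as sigmoid, tanh or softplus. The data need not be random. We need unit representations with inverse-polynomial angular separation, fixed bounded targets, and $M'\ge C(\|\mathbf X\|^2+\log^3(DMM'))$. For well-spread data, this is $MM'\ge CD$ together with a polylogarithmic lower bound on $M'$.

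The error then falls by a constant factor at every iteration, with no assumption on the trajectory. Each data point also follows its own rate, up to an explicit additive error. The theorem extends to any smooth trained architecture in front of the frozen network, under conditions checked at initialization. Only trained parameters are counted, and readouts of constant depth are not covered.

## 1 Introduction

Theorem 1 of Edmonds [2026] gives zero error when $M\ge D$ and $f_1$ is fixed, assuming that the sensitivities $\alpha_{dt}$ stay away from zero. For $M<D\le MM'$ it gives only full rank at each finite time. His Remark 2 shows a full-rank trajectory that converges to a trap. We replace the rank statement by a two-sided spectral bound and obtain convergence in this range.

**Previous Methods:** The usual proof controls the Jacobian on an entire ball around the initialization. It pays for this with extra parameters or with a rescaled output layer.

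**The method here includes:**

- **Depth as the Source of Independence:** Near distinct inputs, a deep random network behaves like independent Gaussian fields. This removes the need for random data.
- **Perturbing the Network:** We differentiate the whole trajectory with respect to those fields. Sharp bounds are then needed only along the trajectory.
- **A Closed Hierarchy:** Derivatives of order $k$ are controlled by those of order $k+1$, with a small coefficient. After $O(\log D)$ orders a crude bound suffices.
- **Frequency Bands:** For standard activations, high derivatives grow too quickly for one hierarchy. We use one hierarchy per frequency band and work from high bands to low.

## 2 Paper Organization

- **Introduction:** Notation; Table of Results; Architecture; Related Work (S3–6)
- **Part I (The Floor Holds):** Main theorem; training one layer (S7)
- **Part II (The Gaussian Model):** Random matrices (S8); budgets (S9); closing the argument (S10)
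- **Part III (Random Network Structures):** The kernel (S11); transfer to the network (S12)
- **Part IV (Conclusions)** (S13–14)

## 3 Notation

| Entity | Definition |
|---|---|
| Trained parameters | $\theta\in\mathbb R^P$, with $\theta_{t+1}=\theta_t-\eta\nabla\mathcal E(\theta_t)$ |
| Errors | $e_d=f_\theta(\mathbf a_d)-y_d$, $\mathcal E=\sum_d e_d^2$ |
| Rate matrix | $(\mathbf R_t)_{dd'}=\langle\nabla_\theta e_d,\nabla_\theta e_{d'}\rangle$ at $\theta_t$ |
| Sensitivity | $\alpha_{dt}=(\mathbf R_t)_{dd}$ |
| Trained body | $\Phi_\theta(\mathbf a)$, a unit vector in $\mathbb R^m$ |
| Its initial Jacobians | $A_d=\partial_\theta\Phi_{\theta_0}(\mathbf a_d)\in\mathbb R^{m\times P}$ |
| Size | $n=D+m+P$ |
| Load norm | $N(w)=\lVert\sum_d w_d^2A_d^TA_d\rVert^{1/2}$ |
| Load | $\rho=\epsilon^2=(N(\mathbf 1)^2+N(y)^2+\log^3n)/m$ |

Unmarked norms are Euclidean, operator or injective norms. The symbol $\|\cdot\|_r$ denotes an $L^r$ norm over the randomness. For a centered Gaussian vector $Z$, $\operatorname{sd}(Z)^2$ is the largest eigenvalue of its covariance.

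## 4 Table of Results

The architectures differ between rows. In particular, ours has a large frozen part.

| | Trained size | Setting | Conclusion |
|---|---|---|---|
| Oymak and Soltanolkotabi [2020] | $D^2$ | Two layers, well-conditioned data | Convergence |
| Song et al. [2021] | $D^{3/2}$, up to logarithms | Two layers | Convergence |
| Bombari et al. [2022] | $\gg D\log^8D$ | Deep, random data, duplicated neurons, rescaled output | Convergence |
| Edmonds [2026] | $M\ge D$ | Sensitivity assumed for all $t$ | Convergence |
| Edmonds [2026] | $MM'\ge D$ | Analytic activations | Full rank |
| This work | $MM'\ge CD$ and $M'\ge C\log^3 n$ | Fixed well-spread data, deep random frozen readout | Floor, convergence, per-point rates |

## 5 The Model/Architecture

**Activation:** The function $\sigma$ is smooth and not affine, and each derivative of order at least one is bounded. It is standardized so that $\mathbb E\sigma(G)=0$ and $\mathbb E\sigma(G)^2=1$ for $G\sim\mathcal N(0,1)$. Its Hermite expansion then gives $\mu:=\mathbb E\sigma'(G)^2>1$.

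**Frozen Tail:** For a unit vector $u\in\mathbb R^m$, set
$$\mathbf h^0=u,\qquad \mathbf h^l=F^{-1/2}\sigma(\mathbf W'_l\mathbf h^{l-1})\in\mathbb R^F\quad(1\le l\le L),\qquad \operatorname{tail}(u)=\langle\mathbf c,\mathbf h^L\rangle .$$
All entries of $\mathbf W'_l$ and $\mathbf c$ are independent $\mathcal N(0,1)$. This is the usual initialization with variance $1/\text{fan-in}$.

**Network:** We consider $f_\theta(\mathbf a)=\operatorname{tail}(\Phi_\theta(\mathbf a))$. The body may have any architecture, and $\theta$ may range over several of its layers.

## 6 Related Work

**Few Parameters:** Montanari and Zhong [2022] and Bombari et al. [2022] bound the initial tangent kernel for random data, using $D\operatorname{polylog}D$ parameters. The latter obtain convergence from a special initialization. Ge et al. [2019] reach a constant-factor excess with polynomial activations and perturbed gradient descent.

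**Our Contribution:** We control the kernel at every iteration of plain gradient descent, with a constant-factor excess and no output rescaling.

**Deep Random Networks:** Decorrelation with depth appears in Poole et al. [2016] and Agarwal et al. [2021]. We use the compositional kernels of Daniely et al. [2016], in the branching-process form of Liang and Tran-Bach [2022].

**Gaussian Equations:** Montanari and Subag [2023] study independent rotation-invariant Gaussian equations in proportionally many unknowns, including gradient descent on them. This is the closest model to Part II. Proving regularity only along the iterates is familiar from Ma et al. [2020].

**Our Contribution:** Each of our equations sees only an $m$-dimensional image of the unknowns, through an arbitrary fixed matrix $A_d$.

# Part I: The Floor Holds

**Theorem 1 (A Floor at Every Iteration).** Fix $\sigma$ and $\kappa\in(0,1]$. There are $C$ and $\rho_0>0$, depending only on these, with the following property.

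*Suppose:*

- **Initially Sensitive:** $\|A_d\|\le1$ and $\|A_d\|_F^2\ge\kappa m$ for all $d$.
- **Lightly Loaded:** $\rho\le\rho_0$.
- **Smooth and Distinct:** For some $\Lambda\ge n$, the first five derivatives of $\theta\mapsto\Phi_\theta(\mathbf a_d)$ are bounded by $\Lambda$ within distance $1/\Lambda$ of $\theta_0$. Also $|\langle\Phi_{\theta_0}(\mathbf a_d),\Phi_{\theta_0}(\mathbf a_{d'})\rangle|\le1-1/\Lambda$ for $d\ne d'$.
- **Random Tail:** $L\ge C\log\Lambda$ and $F\ge C^L$. The body, data and targets are fixed before the tail is drawn.
- **Step Size:** $h:=2\eta m\mu^L\in[1/n,1/2]$.

*Put $r_d=\mu^L\|A_d\|_F^2$. It follows that, with probability at least $1-1/n$, for all $t\ge0$ and all $d$:*

1. **Floor:** $\|\mathbf R_t-\operatorname{diag}(r_d)\|\le C\sqrt\rho\,m\mu^L$. In particular, $\alpha_{dt}\ge r_d/2$ and $\lambda_{\min}(\mathbf R_t)\ge\frac12\min_d\alpha_{dt}$.
2. **Convergence:** $\mathcal E_{t+1}\le(1-\kappa h/2)^2\mathcal E_t$, and $\theta_t$ converges to a point of zero error.
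3. **Per-Point Rates:**
$$|e_{dt}-(1-2\eta r_d)^te_{d0}|\le C\sqrt\rho\,\big(|y_d|+\sqrt{\log n}\big)(1-\kappa h/4)^t .$$

**Remark 1 (Sizes).** If $\Lambda$ is polynomial in $n$, depth $O(\log n)$ and polynomial width suffice. For bounded targets, the error in item 3 is small when $\rho\log n\ll1$.

**Remark 2 (Realizable targets).** The theorem also holds for $y_d=\operatorname{tail}(u_d^*)$, with the term $N(y)^2$ omitted from $\rho$. Here the $u_d^*$ are fixed unit vectors, and the distinctness condition must hold for all $2D$ vectors together. Section 12 covers this case.

## 7 Training One Layer

This section specializes Theorem 1 to Edmonds's setting. Let $\mathbf x_d=f_1(\mathbf a_d)$ be the columns of $\mathbf X$, let $f_3(\mathbf z)=\operatorname{tail}(\sigma(\mathbf z)/\|\sigma(\mathbf z)\|)$, and train only $\mathbf W$. Thus $m=M'$ and $P=MM'$.

**Corollary 1.** Let $\|\mathbf x_d\|=1$, $|\mathbf x_d^T\mathbf x_{d'}|\le1-\delta$ for $d\neq d'$, and $|y_d|\le1$. Let $\mathbf W_0$ have independent $\mathcal N(0,1)$ entries. Suppose
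$$M'\ge C(\|\mathbf X\|^2+\log^3n),\qquad L\ge C\log(n/\delta),\qquad F\ge C^L,\qquad \eta=\frac{\mu^{-L}}{16\|\sigma'\|_\infty^2}.$$
Then, with probability at least $1-2/n$, for all $t$,
$$\lambda_{\min}(\mathbf R_t)\ge\tfrac12\min_d\alpha_{dt},\qquad \mathcal E_t\le(1-c)^t\mathcal E_0 .$$
The constants $C$ and $c>0$ depend only on $\sigma$.

*Proof.* **Step 1: Distinctness.** Let $G,G'$ be standard Gaussians with correlation $r=\mathbf x_d^T\mathbf x_{d'}$. By the Hermite expansion, the correlation of $\sigma(G)$ and $\sigma(G')$ is at most $|r|$ in absolute value.

The variables $\sigma(G)\pm\sigma(G')$ are uncorrelated, and each has subgaussian norm at most $C$ times its standard deviation. For $r\ge0$, the sum has variance at least $2$. The difference has variance at least $2(1-r)$ and is bounded by $C|G-G'|$. For $r<0$, replace $G'$ by $-G'$ if $\sigma$ is even or odd. Otherwise both variances are bounded below.

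So, except with probability $Ce^{-cm}$, the Gram matrix of $\sigma(\mathbf W_0\mathbf x_d)$ and $\sigma(\mathbf W_0\mathbf x_{d'})$ lies between $\frac12$ and $\frac32$ times its mean. Their cosine is then at most $1-\delta/3$ in absolute value.

**Step 2: Jacobians.** Rescale by $\theta=2\|\sigma'\|_\infty\mathbf W/\sqrt m$, which makes $h=1/2$. Then $A_dU=E_dU\mathbf x_d$, where
$$E_d=\frac{\sqrt m\,(I-\Phi\Phi^T)\operatorname{diag}\sigma'(\mathbf W_0\mathbf x_d)}{2\|\sigma'\|_\infty\|\sigma(\mathbf W_0\mathbf x_d)\|},\qquad \Phi=\Phi_{\theta_0}(\mathbf a_d).$$
Step 1 and Hoeffding's inequality give $\|E_d\|\le1$ and $\|E_d\|_F^2\ge\kappa(\sigma)m$, except with probability $Ce^{-cm}$. Hence $N(y)\le N(\mathbf 1)\le\|\mathbf X\|$. Take a union bound, and apply Theorem 1 with $\Lambda=n^C/\delta$. $\square$

For $2\le M<D$, the condition $M'\ge C\|\mathbf X\|^2$ becomes $MM'\ge CD$ in the following two cases.

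- **Random Representations:** For independent uniform unit vectors, $\|\mathbf X\|^2\le CD/M$ [Vershynin, 2018, Theorem 4.6.1] and $\delta\ge D^{-6}$, with probability $1-O(1/D)$.
- **General Position:** Suppose every $M$ of the $\mathbf x_d$ are linearly independent. Forster [2002] gives a linear map after which the renormalized vectors satisfy $\mathbf X\mathbf X^T=(D/M)I$. Append this map and the normalization to $f_1$.

The order $D$ is optimal, because $\mathbf R_t$ is singular when $MM'<D$.

# Part II: The Gaussian Model

Let $\Omega\ge0$ be a bounded random variable with $\mathbb E\Omega=1$ and $\mathbb E\Omega^{20}\le C_\Omega$. Let $\varphi_1,\dots,\varphi_D$ be independent centered Gaussian fields on $\mathbb R^m$ with covariance $\mathbb E\exp(-\Omega\|z-z'\|^2/2)$. Define
$$e_d(V)=\varphi_d(A_dV)-y_d,\qquad V_0=0,\qquad V_{t+1}=V_t-\tfrac hmJ_t^Te_t,$$
where $J$ is the Jacobian of $e$. Put
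$$Q=\sum_de_d\nabla^2e_d,\qquad \Delta=\operatorname{diag}(\|A_d\|_F^2/m),\qquad q=1-\kappa h/4 .$$

**Theorem 2 (Gaussian Model).** Assume the first two hypotheses of Theorem 1 and $0<h\le1/2$. With probability at least $1-n^{-4}$, for all $t<n^2$ and all $d$:

1. $\|J_tJ_t^T/m-\Delta\|\le C\epsilon$, $\|Q_t\|\le m$ and $\|V_t\|\le n$.
2. $\|e_{t+1}\|\le(1-3\kappa h/4)\|e_t\|$.
3. $|e_{dt}-(1-h\Delta_{dd})^te_{d0}|\le C\epsilon(|y_d|+\sqrt{\log n})q^t$.

Here $C$ and $\rho_0$ depend only on $\kappa$ and $C_\Omega$.

In the proof we choose a constant $B$, then a large constant $K$, and finally a small $\rho_0$. Constants written $C$ in the proof do not depend on $K$. Set $k_0=\lceil10\log n\rceil$ and $p=k_0^2$. Then
$$\sqrt p+\log^{3/2}n\le C\epsilon\sqrt m,\qquad p(k_0+2)\le m .$$
A maximum of at most $n^{10}$ variables costs only a factor $e$ in $L^r$ when $r\ge k_0$.

## 8 Random Matrices

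We use four known facts.

- **Comparison and Concentration:** The moments of a seminorm of a centered Gaussian vector increase with its covariance. For a standard Gaussian vector, the $L^r$ norm of a seminorm exceeds its mean by at most $C\sqrt r$ times its Lipschitz constant.
- **Maurey–Pisier Inequality** [Pisier, 1986]: Let $\zeta$ be an independent copy of a centered Gaussian field $\psi$. Let $Y(\psi)$ be locally Lipschitz with values in a finite-dimensional seminormed space, and let $\dot Y$ be its derivative in the direction $\zeta$. Then $\|Y-\mathbb EY\|_r\le\frac\pi2\|\dot Y\|_r$.
- **Gaussian Integration by Parts:** If $\mathcal L(\psi)$ is a linear map on fields, then $\mathbb E[\mathcal L\psi]=\mathbb E[\dot{\mathcal L}\zeta]$. Our cutoffs will ensure integrability.
- **Gaussian Matrices** [Bandeira et al., 2023, (1.11) and Remark 2.6]: Combined with concentration, their bound gives, for a centered Gaussian matrix $Z$ with sides at most $n$,
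$$\|Z\|_p\le C\big(\|\mathbb EZZ^T\|^{1/2}+\|\mathbb EZ^TZ\|^{1/2}+(\log^{3/2}n+\sqrt p)\operatorname{sd}(Z)\big).$$

The norm $N$ is monotone in each $|w_d|$, and $\sqrt\kappa\max_d|w_d|\le N(w)\le\|w\|$. For vectors $v_d\in\mathbb R^m$, let $\mathcal J(v)$ have rows $v_d^TA_d$. For $m\times m$ matrices $T_d$, let $\mathcal Q(T)=\sum_dA_d^TT_dA_d$. Cauchy–Schwarz gives
$$\|v_d\|\le w_d\ \Rightarrow\ \|\mathcal J(v)\|\le N(w),\qquad \|T_d\|\le w_dw_d'\ \Rightarrow\ \|\mathcal Q(T)\|\le N(w)N(w').\tag{1}$$
Also put $H(J)=\max_d\|A_dJ^T\|_F$.

**Lemma 1.** Let $\gamma_d\in\mathbb R$, $\xi_d\in\mathbb R^m$ and $\Xi_d\in\mathbb R^{m\times m}$ be independent standard Gaussians. For fixed $w$ and $J$:

1. $\|N(\gamma)\|_p\le C\epsilon\sqrt m$.
2. $\|\mathcal J(\xi)\|_p\le C\sqrt m$ and $\|\mathcal Q((w_d(\Xi_d+\gamma_dI))_d)\|_p\le C\sqrt m\,N(w)$.
3. $\|H(\mathcal J(\xi))\|_p\le C\epsilon m$ and $\|\mathcal J(\xi)J^T\|_p\le C(H(J)+\epsilon\sqrt m\|J\|)$.
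4. $\|\mathcal J(\xi)\mathcal J(\xi)^T-m\Delta\|_p\le C\epsilon m$.

*Proof.* **Item 1.** We have $\log\mathbb Ee^{\gamma_1^2x/4}\le x/2$ on $[0,1]$. The matrix Laplace bound [Tropp, 2015, Theorem 3.6.1] therefore gives $\mathbb EN(\gamma)^2\le4\log P+2N(\mathbf 1)^2$. Now use that $N$ is 1-Lipschitz.

**Items 2 and 3.** Apply the Gaussian matrix bound with these upper bounds:

| $Z$ | $\lVert\mathbb EZZ^T\rVert$ | $\lVert\mathbb EZ^TZ\rVert$ | $\operatorname{sd}(Z)$ |
|---|---|---|---|
| $\mathcal J(\xi)$ | $m$ | $N(\mathbf 1)^2$ | $1$ |
| $\mathcal Q(w\Xi)$ | $mN(w)^2$ | $mN(w)^2$ | $N(w)$ |
| $\mathcal J(\xi)J^T$ | $H(J)^2$ | $N(\mathbf 1)^2\lVert J\rVert^2$ | $\lVert J\rVert$ |

The middle row uses $\sum_dw_d^2\|A_dUA_d^T\|_F^2\le N(w)^2\|U\|_F^2$. The term $\mathcal Q(w\gamma I)$ has norm at most $N(w)N(\gamma)$ by (1). Finally, $\|A_d\mathcal J(\xi)^T\|_F$ is 1-Lipschitz and has second moment $\sum_{d'}\|A_dA_{d'}^T\|_F^2\le mN(\mathbf 1)^2$.

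**Item 4.** Combine Maurey–Pisier with items 2 and 3. $\square$

**Measuring Higher Derivatives:** Let $\mathbf T=(T_d)_d$ be a family of symmetric $k$-tensors. For $U\in\mathbb R^P$, let $\mathbf T[U]$ be the family obtained by putting $A_dU$ into one slot of each $T_d$. Take independent $\Gamma_i\sim\mathcal N(0,I_P/m)$ and define the seminorms
$$|\mathbf T|_Q=\frac{\|\mathcal Q(\mathbf T[\Gamma_1]\cdots[\Gamma_{k-2}])\|_p}{m},\qquad |\mathbf T|_*=\frac{\|\mathcal J(\mathbf T[\Gamma_1]\cdots[\Gamma_{k-1}])\|_p}{\sqrt m}+\big\||\gamma\mathbf T|_Q\big\|_p .$$
These moments are over $\Gamma$ and $\gamma$ only. Products such as $\gamma\mathbf T$ are taken point by point, and $|\cdot|_Q=0$ when $k=1$.

For fixed $\mathbf T$ and centered Gaussians $Z\in\mathbb R^P$, $Z'\in\mathbb R^D$, comparison gives
$$\big\||\mathbf T[Z]|\big\|_p\le\sqrt m\operatorname{sd}(Z)|\mathbf T|\quad\text{in either seminorm},\qquad \big\||Z'\mathbf T|_Q\big\|_p\le\operatorname{sd}(Z')|\mathbf T|_* .\tag{2}$$

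**Bands:** Split the range of $\Omega$ into $[0,1]$ and finitely many intervals $(4^{s-1},4^s]$, and put $\nu_s=2^s$. This splits the covariance into kernels $\mathcal K_s(z-z')$ with $\mathcal K_s(0)\le C\nu_s^{-40}$. It splits $\varphi_d$ into corresponding independent fields. Conditioning each on its value at $0$, we can write
$$\varphi_d-y_d=b_d+\sum_s\psi_d^s,\qquad b_d(z)=-y_d+\sum_s\gamma_d^s\frac{\mathcal K_s(z)}{\sqrt{\mathcal K_s(0)}} .$$
Empty bands contribute zero. The standard Gaussians $\gamma_d^s$ and the centered fields $\psi_d^s$ are all independent. Moreover $\psi_d^s(0)=0$, $\sum_s\nabla\psi_d^s(0)\sim\mathcal N(0,I)$, and the law of $\psi_d^s$ is invariant under $z\mapsto-z$.

The function $b_d$ is even. It and its first two derivatives are bounded by
$$\beta_d=1+|y_d|+C\sum_s\nu_s^{-10}|\gamma_d^s| .$$
By Lemma 1 and Markov's inequality, with probability at least $1-n^{-5}$,
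$$N(\beta)\le C\epsilon\sqrt m,\qquad \beta_d\le|y_d|+C\sqrt{\log n}\quad\text{for all }d .$$
We fix such functions $b_d$ for the rest of Part II.

For a family of fields $\zeta$, define the crude seminorm
$$\mathsf S(\zeta)=\Big\|\max_{d,\ i\le3,\ j\le k_0}\ \sup_{\|z\|\le1}\|\nabla^i\partial_{A_d\Gamma_1}\cdots\partial_{A_d\Gamma_j}\zeta_d(z)\|\Big\|_{L^p(\Gamma)} .$$

**Lemma 2 (Fresh Fields).** Put $\vartheta_s=\nu_s^{-10}$ and $B_{s,k}=(B\nu_s)^k\nu_s^{-3}$, with $B$ a large constant. Let $\zeta$ be a copy of $\psi^s$. For $1\le k\le k_0+1$ and fixed $z_d,z_d',w_d$, the variables
$$|\nabla^k\zeta(z)|_*,\qquad \frac{|\nabla^k\zeta(z)-\nabla^k\zeta(z')|_*}{\max_d\|z_d-z_d'\|},\qquad \frac{\sqrt m\,|w\nabla^k\zeta(z)|_Q}{N(w)}$$
have $L^p$ norm at most $\vartheta_sB_{s,k}$. Also $\|\mathsf S(\zeta)\|_p\le\vartheta_sB_{s,k_0+1}$.

*Proof.* **Step 1: Variances.** Let $\omega\sim\mathcal N(0,I_m)$ and let $\mathbf u$ be the matrix with columns $u_1,\dots,u_j$. The AM–GM inequality bounds $\prod_i|\langle\omega,u_i\rangle|$ by $\|\mathbf u\|^j(\chi_j^2/j)^{j/2}$, whose $L^4$ norm is at most $(3\|\mathbf u\|)^j$.

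The spectral measure of band $s$ is the law of $\sqrt\Omega\,\omega$ restricted to that band, and conditioning lowers variances. So for a tensor $S$ of order $i\le4$, Cauchy–Schwarz and hypercontractivity give
$$\operatorname{sd}\langle S,\nabla^i\partial_{u_1}\cdots\partial_{u_j}\zeta_d(z)\rangle\le C\nu_s^{i+j-20}(3\|\mathbf u\|)^j\,\|\langle S,\omega^{\otimes i}\rangle\|_2 .\tag{3}$$
An increment is $\|z-z'\|$ times an average of such expressions with one more unit direction.

Now take $u_i=A_d\Gamma_i$ and $\Pi_j=\max_d(3+3\|\mathbf u\|)^{j+1}$. Compare $\mathbf u$ with an $m\times j$ matrix of independent $\mathcal N(0,1/m)$ entries. Since $p(j+1)\le m$, we get $\|\Pi_j\|_p\le C^{j+1}$ for $j\le k_0$.

**Step 2: Comparison.** Condition on $\Gamma$. The last factor in (3) is $\|S\|$ for a vector, and at most $C(\|S\|_F^2+(\operatorname{tr}S)^2)^{1/2}$ for a matrix. Thus the contracted vectors and matrices are dominated in covariance by $C\Pi_j\nu_s^{k-19}$ times $\xi_d$ and $\Xi_d+\gamma_dI$, respectively. They are independent over $d$. Lemma 1 bounds the three variables by $C^k\nu_s^{k-19}$ in $L^p$.

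**Step 3: The Supremum.** Each supremum in $\mathsf S$ ranges over at most four unit balls of $\mathbb R^m$. By (3), the Sudakov–Fernique inequality and concentration, $\|\mathsf S(\zeta)\|_p\le C^{k_0}\nu_s^{k_0-16}\sqrt m$. Take $B\ge eC$ and use $e^{k_0}\ge\sqrt m$. $\square$

## 9 Budgets and Linear Response

For $\lambda\in[0,1]^D$, run the iteration up to time $n^2$ with $b_d$ replaced by $\lambda_db_d$. We want $\lambda=\mathbf 1$. At $\lambda=0$ the initial error vanishes and nothing moves.

Interpolate $V_t$ linearly between integer times, and let $t'$ range over $t+\{1/n,2/n,\dots,1\}$. Put $z_{dt}=A_dV_t$ and $\mathbf T_t^{s,k}=(\nabla^k\psi_d^s(z_{dt}))_d$. We assign the following budgets.

| | Quantity | Seminorm | Budget |
|---|---|---|---|
| (a) | $J_0$ | $H$ | $K\epsilon m$ |
| (b) | $J_0J_0^T-m\Delta$ | operator | $K^2\epsilon m$ |
| (c) | $e_t$ | $N$ | $K\epsilon\sqrt m\,q^t$ |
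| (d) | $z_{d,t+1}-z_{dt}$ | Euclidean | $K^2\epsilon hq^t$ |
| (e) | $\mathbf T_{t'}^{s,k}-\mathbf T_t^{s,k}$, $1\le k\le k_0$ | $*$ | $K^4\epsilon B_{s,k}hq^t$ |
| (f) | $e_t\mathbf T_t^{s,k}$, $2\le k\le k_0$ | $Q$ | $K^4\epsilon B_{s,k}q^t$ |
| (g) | $\mathbf T_0^{s,k}$, $1\le k\le k_0+1$ | $*$ | $KB_{s,k}$ |
| (h) | $\mathsf S(\psi^s)$ | absolute value | $KB_{s,k_0+1}$ |

Let $Y_\circ$ collect (a)–(d), and let $Y_s$ collect (e)–(h) for band $s$. Give each collection the seminorm equal to its largest ratio of size to budget. Define
$$\Psi_s=\|Y_s\|,\qquad \Psi=\|Y_\circ\|+\sum_s\Psi_s,\qquad \Psi^+=\sum_s\nu_s\Psi_s .$$

**Consequences of $\Psi\le2$:** By (d), all $z_{dt}$ lie in the unit ball. Then (1) and (h) extend (e) and (f) to $k=k_0+1$, with ratio at most $\Psi_s$. This ends the hierarchy. Summing increments gives
$$|\mathbf T_t^{s,k}|_*\le2K\Psi_sB_{s,k}\qquad(k\le k_0+1).\tag{4}$$
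Next sum (e) for $k=1$ and (f) for $k=2$ over the bands, and bound the contribution of $b_d$ by (1). With $\epsilon'=CK^4\epsilon$, this gives
$$\begin{gathered}\|J_{t'}-J_t\|\le\epsilon'\sqrt m\,hq^t,\qquad \|Q_t\|\le\epsilon'mq^t,\\ \|J_tJ_t^T/m-\Delta\|\le\epsilon',\qquad H(J_t)\le\epsilon'm .\end{gathered}\tag{5}$$

**Perturbations:** Perturb the fields in a direction $\zeta$, and denote derivatives by dots. Put
$$U_t=(\zeta_d(z_{dt}))_d,\qquad S_t=\sum_de_{dt}A_d^T\nabla\zeta_d(z_{dt}).$$
Then $\dot e_t=J_t\dot V_t+U_t$, and therefore
$$\dot V_{t+1}-\dot V_t=-\tfrac hm(J_t^T\dot e_t+Q_t\dot V_t+S_t),\tag{6}$$
$$\dot e_{t+1}=(I-\tfrac hmJ_tJ_t^T)\dot e_t-\tfrac hmJ_t(Q_t\dot V_t+S_t)+(J_{t+1}-J_t)\dot V_{t+1}+U_{t+1}-U_t .\tag{7}$$

**Lemma 3 (Linear Response).** Fix fields with $\Psi\le2$. Let $[\![\cdot]\!]$ be a seminorm on vectors, random vectors, or families of them, satisfying $[\![EZ]\!]\le\|E\|[\![Z]\!]$ for fixed matrices $E$. If
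$$[\![U_0]\!]\le\ell,\qquad [\![U_{t+1}-U_t]\!]\le\ell hq^t,\qquad [\![S_t]\!]\le\ell\sqrt m\,q^t,$$
then
$$[\![\dot e_t]\!]\le C\ell q^t,\qquad \sqrt m[\![\dot V_{t+1}-\dot V_t]\!]\le C\ell hq^t,\qquad \sqrt m[\![\dot V_t]\!]\le C\ell .$$

*Proof.* Let $v=\sqrt m\max_t[\![\dot V_t]\!]$. By (5) and (7),
$$[\![\dot e_{t+1}]\!]\le(1-\kappa h/2)[\![\dot e_t]\!]+Chq^t(\ell+\epsilon'v).$$
Hence $[\![\dot e_t]\!]\le Cq^t(\ell+\epsilon'v)$. Then (6) gives $\sqrt m[\![\dot V_{t+1}-\dot V_t]\!]\le Chq^t(\ell+\epsilon'v)$. Summing gives $v\le C(\ell+\epsilon'v)$, so $v\le C\ell$. $\square$

**Lemma 4 (Budgets Move Slowly).** Fix fields with $\Psi\le2$, and perturb band $s$ by an independent copy $\zeta$ of $\psi^s$. Taking moments over $\zeta$, for every band $s'$,
$$\|\dot Y_\circ\|_p\le\frac{C\vartheta_s}{K},\qquad \|\dot Y_{s'}\|_p\le\frac{C\vartheta_s}{K}\big(1_{s'=s}+\nu_{s'}\Psi_{s'}\big).$$
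Also $|\partial\Psi/\partial\lambda_d|\le Cm(1+\Psi^+)$.

*Proof.* **Step 1: Response.** We have $U_0=0$. By independence over $d$ and (3),
$$\operatorname{sd}(U_{t+1}-U_t)\le C\vartheta_sK^2\epsilon hq^t,\qquad \operatorname{sd}(S_t)\le C\vartheta_sN(e_t)\le C\vartheta_sK\epsilon\sqrt m\,q^t .$$
So Lemma 3 applies to $\operatorname{sd}$ with $\ell=C\vartheta_sK^2\epsilon$.

**Step 2: Rows (a)–(d).** By comparison and Lemma 1, the derivatives of (a), (b) and (c) have $L^p$ sizes at most $C\vartheta_s\epsilon m$, $C\vartheta_sK\epsilon m$ and $C\ell\epsilon\sqrt m\,q^t$. For (d), apply $A_d$ to (6) and use
$$\|A_dJ_t^T\dot e_t\|_p\le C\ell q^t\big(H(J_t)+\sqrt{pm}\big)\le C\ell\epsilon'mq^t,$$
$$\|A_d(Q_t\dot V_t+S_t)\|_p\le C\sqrt m\operatorname{sd}(Q_t\dot V_t+S_t)\le C\vartheta_sK\epsilon mq^t .$$
Each of the four derivatives is thus at most $C\vartheta_s/K$ times its budget.

**Step 3: Rows (e)–(h).** The direct change of the field occurs only when $s'=s$. By Lemma 2, it contributes at most $C\vartheta_s/K$ times the budget. Suppressing $s'$, the change of trajectory contributes to (e) and (f) the terms
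$$(\mathbf T_{t'}^{k+1}-\mathbf T_t^{k+1})[\dot V_{t'}]+\mathbf T_t^{k+1}[\dot V_{t'}-\dot V_t],\qquad \dot e_t\mathbf T_t^k+e_t\mathbf T_t^{k+1}[\dot V_t].\tag{8}$$
The tensors here are fixed and the dotted vectors are Gaussian. By (2), (4) and Lemma 3, the two expressions have $L^p$ sizes at most
$$C\ell K\Psi_{s'}B_{s',k+1}hq^t\qquad\text{and}\qquad C\ell K\Psi_{s'}B_{s',k+1}q^t .$$
Dividing by the budgets gives $C\vartheta_s\nu_{s'}\Psi_{s'}/K$.

**Step 4: Changing $\lambda_d$.** The perturbation is now $b_d$ at the single point $d$. Lemma 3 applies to the Euclidean norm with $\ell=C\beta_d\le\sqrt m$. Inequality (2) also holds for a fixed vector, with its norm in place of $\operatorname{sd}$, as one sees by multiplying it by a Gaussian scalar. Thus $|\partial\Psi/\partial\lambda_d|\le C(\ell/\epsilon)(1+\Psi^+)$, and $\ell/\epsilon\le m$. $\square$

## 10 Closing the Argument

This section first controls the bands and then proves Theorem 2.

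**Lemma 5 (Bands Stay Within Budget).** For every $\lambda$ and $s$,
$$\big\|\Psi_s\,1\{\Psi\le2-1/\nu_s\}\big\|_p\le C\nu_s^{-8}/K .$$
Consequently $\|\Psi^+1\{\Psi\le1\}\|_p\le C/K$.

*Proof.* We use downward induction on $s$. Let $\chi=\chi(\Psi)$ equal $1$ below $2-1/\nu_s$, vanish above $2-1/\nu_{s+1}$, and be linear between. Its slope has size $2\nu_s$. Let $\mathcal A=\{\Psi\le2-1/\nu_{s+1}\}$, and let $\mathbb E_s$ average over band $s$ alone.

**Step 1: Fluctuation.** On $\mathcal A$, the bands up to $s$ contribute at most $2\nu_s$ to $\Psi^+$. By induction, the higher bands contribute at most $1$ in $L^p$. So for a perturbation of band $s$, Lemma 4 gives
$$\|1_{\mathcal A}\dot Y_s\|_p+\|\dot\chi\|_p\le C\nu_s^2\vartheta_s/K .$$
Maurey–Pisier, applied conditionally on the other bands, yields $\|\chi Y_s-\mathbb E_s\chi Y_s\|_p\le C\nu_s^{-8}/K$.

**Step 2: The Conditional Mean.** Rows (g) and (h) contribute at most $\vartheta_s/K$, by Lemma 2. Each entry of (e) or (f) has the form $\mathcal L\psi^s$, where the linear map $\mathcal L$ depends on the trajectory. Integration by parts gives
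$$\mathbb E_s[\chi\mathcal L\psi^s]=\mathbb E_s\mathbb E_\zeta[\dot\chi\,\mathcal L\zeta]+\mathbb E_s\big[\chi\,\mathbb E_\zeta\dot{\mathcal L}\zeta\big].$$
By Cauchy–Schwarz and Lemma 2, the first terms together contribute at most $C\|\dot\chi\|_p$ in $L^p$. It remains to bound $\mathbb E_\zeta\dot{\mathcal L}\zeta$ on $\mathcal A$. This is the mean of (8), with $\zeta$ in place of $\psi^s$ in the tensors.

**Step 3: The Influence of One Point.** Let $\dot V^{(d)}$ be the response to $\zeta_d$ alone. Its forcing satisfies
$$\|U_{t+1}^{(d)}-U_t^{(d)}\|_2\le Chq^t,\qquad \|S_t^{(d)}\|_2\le C\sqrt m\,|e_{dt}| .$$
Apply Lemma 3 to the whole family, with seminorm $(Z^{(d)})_d\mapsto N((\|Z^{(d)}\|_2)_d)$ and $\ell=CK\epsilon\sqrt m$. The numbers $w_{dt}=\sqrt m\|\dot V_{t+1}^{(d)}-\dot V_t^{(d)}\|_2$ and $\bar w_d=\sum_tw_{dt}$ then satisfy
$$N(w_t)\le CK\epsilon\sqrt m\,hq^t,\qquad N(\bar w)\le CK\epsilon\sqrt m .$$

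By independence, only $\dot V^{(d)}$ contributes to the $d$-th tensor of $\mathbb E_\zeta\dot{\mathcal L}\zeta$. Contract this tensor with $j\in\{k-1,k-2\}$ of the vectors $A_d\Gamma_i$, and test the free slots against unit vectors. Apply Cauchy–Schwarz, using (3) on each of the $m$ coordinates paired with $A_d\dot V^{(d)}$. In row (f), also use $\operatorname{sd}(\dot e_t)\le q^t$. The contracted tensor has norm at most
$$C\Pi_j\nu_s^{k-18}(w_{dt}+hq^t\bar w_d)\ \text{ in (e)},\qquad C\Pi_j\nu_s^{k-18}(q^t+|e_{dt}|\bar w_d)\ \text{ in (f)} .$$
By (1), the corresponding seminorms are at most $C\vartheta_sK\epsilon B_{s,k}hq^t$ and $C\vartheta_sK^2\epsilon^2B_{s,k}q^t$. Both are below $C\vartheta_s/K$ times the budget.

Hence $\|\chi Y_s\|_p\le C\nu_s^{-8}/K$. The constant does not grow during the induction, because Step 1 used only that $C/K\le1$. $\square$

*Proof of Theorem 2.* Now perturb all bands at once. Let $g(\lambda)=\mathbb E\min(\Psi,1)$, which is continuous. Lemmas 1 and 2 give $g(0)\le C/K$.

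**Step 1: Concentration.** Lemmas 4 and 5 give $\|\dot\Psi\,1\{\Psi\le1\}\|_p\le C/K$. Maurey–Pisier and Markov's inequality, with $K$ large, show that
$$g(\lambda)\le\tfrac14\quad\Longrightarrow\quad\Pr(\Psi\ge\tfrac12)\le e^{-p}.\tag{9}$$
Suppose $g\le1/4$ on a cube $[0,c]^D$. We will show that $g\le1/8$ there.

Let $\chi(\Psi)$ now fall linearly from $1$ at $1/2$ to $0$ at $1$. By Hölder's inequality, (9), and Lemmas 4 and 5,
$$\|\dot\chi\|_{k_0}+\|\partial\chi/\partial\lambda_d\|_{k_0}\le Cm\,e^{-p/(2k_0)}\le Cn^{-4}.\tag{10}$$

**Step 2: Two Symmetries.** Replacing every $\psi_d^s(z)$ by $\psi_d^s(-z)$ preserves the law and $\Psi$. Since $b_d$ is even, it replaces $V_t$ by $-V_t$. So row (d) of $\mathbb E\chi Y_\circ$ vanishes.

When $\lambda_d=0$, negating all the fields of point $d$ preserves the law, $V_t$ and $\Psi$, and negates $e_{dt}$. So $\mathbb E\chi e_{dt}=0$ there. On $\{\Psi\le1\}$ we have $|e_{dt}|\le\sqrt m\,q^t$, and Lemma 3 gives $|\partial e_{dt}/\partial\lambda_d|\le C\beta_dq^t$. Integrating in $\lambda_d$ and using (10),
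$$|\mathbb E\chi e_{dt}|\le C\beta_dq^t,\qquad\text{so}\qquad N(\mathbb E\chi e_t)\le C\epsilon\sqrt m\,q^t .$$
Lemma 1 handles rows (a) and (b). Thus $\|\mathbb E\chi Y_\circ\|\le C/K$.

**Step 3: Continuity.** Maurey–Pisier now gives $\mathbb E\|\chi Y_\circ\|\le C/K$. With Lemma 5 and (9), we get $g\le C/K+e^{-p}\le1/8$. By uniform continuity, the cube extends to $[0,1]^D$. So at $\lambda=\mathbf 1$, the bounds (5) hold except with probability $e^{-p}$.

**Step 4: Contraction.** Exactly,
$$e_{t+1}=(I-\tfrac hm\bar J_tJ_t^T)e_t,$$
where $\bar J_t$ is the average of $J$ along the step. As in Step 3 of Lemma 2, $\max_d\sup_{\|z\|\le1}\|\nabla^2\varphi_d(z)\|\le C\sqrt m$ except with probability $n^{-5}$. By (1), $J$ then changes by at most $C\epsilon$ between adjacent grid times $t'$.

So (5) gives $\|\bar J_tJ_t^T/m-\Delta\|\le C\epsilon'$, which proves item 2. Summing the steps gives $\|V_t\|\le C\|e_0\|/\sqrt m\le n$, which completes item 1.

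**Step 5: Individual Points.** Put $\tilde e_t=e_t-(I-h\Delta)^te_0$. For the Gaussian perturbation we have $\dot e_0=0$, so on $\{\Psi\le1\}$ the derivative of $\tilde e_t$ has $\operatorname{sd}$ at most $C\epsilon'q^t$.

For a change of $\lambda_d$, equations (5) and (7) give $\|\dot e_{t+1}-(I-h\Delta)\dot e_t\|\le C\epsilon'\beta_dhq^t$. Hence $|\partial\tilde e_{dt}/\partial\lambda_d|\le C\epsilon'\beta_dq^t$.

The sign symmetry of Step 2 also negates $\tilde e_{dt}$, and $|\tilde e_{dt}|\le2\sqrt m\,q^t$ on $\{\Psi\le1\}$. Bound the mean as in Step 2 and the fluctuation by Maurey–Pisier, using (10) in both. This gives
$$\|\chi\tilde e_{dt}\|_{k_0}\le C\epsilon'(\beta_d+\sqrt{k_0})q^t .$$
Markov's inequality and a union bound over $d$ and $t$ prove item 3. $\square$

# Part III: Random Network Structures

Put $\tau=\mu^{L/2}$ and $V=\tau(\theta-\theta_0)$. In these coordinates, gradient descent on the network is the iteration of Part II, and $\mathbf R_t=\mu^LJ_tJ_t^T$. Given the hidden weights, the outputs are jointly Gaussian through $\mathbf c$. We first compare covariances and then compare trajectories.

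## 11 The Kernel of the Tail

Consider families of kernels $\mathcal K_{dd'}(V,V')$ on $\|V\|,\|V'\|\le2n$. Let $\|\mathcal K\|_\diamond$ be the supremum of all their partial derivatives of order at most four in each argument.

**Lemma 6.** For every fixed $A$, the constant in the depth and width conditions can be chosen so that the following holds. With probability at least $1-n^{-2}$, the conditional covariance of the network is within $n^{-A}$ in $\|\cdot\|_\diamond$ of that of a Gaussian model, whose $C_\Omega$ depends only on $\sigma$.

*Proof.* **Step 1: A Branching Process.** The squared Hermite coefficients of $\sigma$ form a distribution on $\{1,2,\dots\}$ with mean $\mu$ and all moments finite. Let $Z_l$ be the Galton–Watson process with this offspring law. The infinite-width kernel after $l$ layers is $\mathbb E\langle u,u'\rangle^{Z_l}$.

Put $\Omega_l=Z_l/\mu^l$. For $r\ge2$, the Marcinkiewicz–Zygmund inequality gives $\|\Omega_{l+1}-\Omega_l\|_r\le C_r\mu^{-l/2}\|\Omega_l\|_{r/2}^{1/2}$. So every moment of $\Omega_l$ is bounded uniformly in $l$. Convexity gives $\mathbb E[1/Z_L]\le(\mathbb E[1/Z_1])^L\le e^{-cL}$.

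**Step 2: Infinite Width.** Put $u_d(V)=\Phi_{\theta_0+V/\tau}(\mathbf a_d)$ and $\mathcal K^l_{dd'}=\mathbb E\langle u_d(V),u_{d'}(V')\rangle^{Z_l}$. Since the $u_d$ are unit vectors, Taylor's theorem gives, in $\|\cdot\|_\diamond$,
$$-\tau^2\log\langle u_d(V),u_d(V')\rangle=\tfrac12\|A_d(V-V')\|^2+O(\Lambda^C/\tau).$$
The Laplace transform of $\Omega_L$ has bounded derivatives on $[0,\infty)$. So $\mathcal K^L_{dd}$ is within $\Lambda^C/\tau$ of $\mathbb E\exp(-\Omega_L\|A_d(V-V')\|^2/2)$.

For $d\ne d'$, the inner product $x$ satisfies $|x|\le1-1/(2\Lambda)$, and its derivatives are $O(\Lambda^C/\tau)$. Also $Z^i|x|^{Z-i}\le\Lambda^C/Z$ for $i\le\min(Z,8)$. So the off-diagonal kernels at depth $L$ have norm at most $\Lambda^Ce^{-cL}$.

The same estimates give $\|\mathcal K^l\|_\diamond\le C$ for every $l\le L$. Take $\Omega$ to be $\Omega_L$, truncated at a very high level and renormalized to mean one. The extra error is arbitrarily small.

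**Step 3: Finite Width.** Let $\hat{\mathcal K}^l_{dd'}=\langle\mathbf h^l(u_d(V)),\mathbf h^l(u_{d'}(V'))\rangle$ and $\delta_l=\|\hat{\mathcal K}^l-\mathcal K^l\|_\diamond$. Then $\delta_0=0$. Suppose $\delta_l\le1$, and condition on the first $l$ layers.

The map $\Sigma\mapsto\mathbb E_{\mathcal N(0,\Sigma)}\sigma(G_1)\sigma(G_2)$ is smooth on the closed cone of covariance matrices, with locally bounded derivatives. Indeed, Gaussian interpolation expresses them as expectations of derivatives of $\sigma\otimes\sigma$. By the chain rule, the conditional mean of $\hat{\mathcal K}^{l+1}$ is within $C\delta_l$ of $\mathcal K^{l+1}$.

At a fixed point, each required derivative of $\hat{\mathcal K}^{l+1}$ averages $F$ independent terms. Each term is bounded by a polynomial of degree eight in Gaussians of bounded variance. So its deviation from the mean has $L^r$ norm at most $Cr^5/\sqrt F$.

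Except with probability $Le^{-cF}$, all weight matrices have norm at most $3\sqrt F$. The $i$-th derivative of $\mathbf h^l(u_d(V))$ then has norm at most $C^lF^{(i-1)/2}$ for $1\le i\le5$. Hence all the deviations are $F^C$-Lipschitz. A net with $F^{Cn}$ points and the choice $r=Cn\log F$ give, except with probability $1/F$,
$$\delta_{l+1}\le C\delta_l+C(n\log F)^5/\sqrt F .$$
Thus $\delta_L\le C^L(n\log F)^5/\sqrt F$. The depth and width conditions make this and the errors in Step 2 as small as required. $\square$

## 12 From the Gaussian Model to the Network

*Proof of Theorem 1.* Fix hidden weights as in Lemma 6.

**Step 1: Crude Bounds.** Both models have covariance of bounded $\diamond$-norm. By Sudakov–Fernique and concentration, except with probability $n^{-4}$, all partial derivatives of the $e_d$ up to order three are at most $n^3$ on $\|V\|\le2n$. Call such fields *tame*.

For tame fields, $e$, $J$, $JJ^T$ and $Q$ are $n^{c_1}$-Lipschitz, and $\|e_0\|\le n^{c_1}$, for an absolute constant $c_1\ge2$. Choose $t_*=O(h^{-1}\log n)$ with $q^{t_*}\le n^{-4c_1}$. Then $t_*<n^2$.

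The *record* of a run lists, for $t\le t_*$, the point $V_t$ and the derivatives of all $e_d$ there up to order two. Let $\mathcal S$ be the set of records that have entries bounded by $n^3$ and satisfy the conclusions of Theorem 2 up to time $t_*$.

**Step 2: A Noisy Run.** For the comparison only, add independent $\mathcal N(0,\varsigma^2)$ noise to every observed value and derivative, and compute each step from the noisy observations. Except with probability $n^{-4}$, all noise entries are at most $n\varsigma$.

Fix a large constant $c_2$. Suppose the fields are tame and either the exact or the noisy record is within $n^{-c_2}$ of $\mathcal S$. Within distance $n^{-c_2}$ of that run's iterates, the exact update has derivative $I-\frac hm(J^TJ+Q)$, of norm at most $1+5h$. Each noisy step adds an error at most $n^{O(1)}\varsigma$, and $(1+5h)^{t_*}\le n^{O(1)}$. So, by induction on $t$, the two records are within $n^{-c_2}$ of each other when $\varsigma$ is a sufficiently small inverse power of $n$.

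**Step 3: Comparing Densities.** Each query point is determined by the earlier observations. Hence the density of the observation sequence $o$ equals the Gaussian density with covariance $\Sigma(o)+\varsigma^2I$, where $\Sigma(o)$ is the covariance at the query points that $o$ determines.

The means agree in the two models. The matrices $\Sigma(o)$ have size at most $n^6$ and differ entrywise by at most $n^{-A}$. On records near $\mathcal S$, the logarithm of the density ratio is therefore at most $n^{O(1)-A}\varsigma^{-4}$ in absolute value. Choose $A$ to make this at most $n^{-4}$.

By Theorem 2 and Step 2, the noisy record of the Gaussian model is near $\mathcal S$ with high probability. The density bound carries this to the network. Step 2 then shows that the exact record of the network is within $2n^{-c_2}$ of $\mathcal S$. The total failure probability is below $1/n$.

**Step 4: All Times.** Items 1 and 3 of Theorem 1 now hold for $t\le t_*$, since the additive error is negligible for large $c_2$. Item 2 holds for $t<t_*$ whenever $\|e_t\|\ge n^{-2c_1}$. For smaller errors it follows from item 1 and Taylor's theorem:
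$$\|e_{t+1}\|\le(1-3\kappa h/4)\|e_t\|+2n^{c_1}h^2\|e_t\|^2/m\le(1-\kappa h/2)\|e_t\| .$$

Thus $\|e_{t_*}\|\le n^{-3c_1}$. By induction, all later iterates stay within $C\|e_{t_*}\|$ of $V_{t_*}$. The matrix $JJ^T$ changes there by at most $Cn^{-2c_1}$, so the same Taylor bound continues to apply. This proves items 1 and 2 for all $t$, and the steps are summable.

For $t\ge t_*$, both terms on the left of item 3 are at most $n^{c_1}q^{2t}\le\epsilon q^t$. This proves item 3.

**Realizable Targets.** Treat each $u_d^*$ as a further, constant input in Lemma 6. In the Gaussian model, the $y_d$ are then independent standard Gaussians, independent of the fields. By Lemma 1, $N(y)\le C\epsilon\sqrt m$ and $\max_d|y_d|\le C\sqrt{\log n}$ except with probability $n^{-5}$. The error fields are centered Gaussians in both models. Steps 1–4 now apply, with $|y_d|$ absorbed into $\sqrt{\log n}$. $\square$

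# Part IV: Conclusions

## 13 Discussion

**What Is Settled:** For the deep random readouts of Section 5, with $M\ge2$ and $M'\ge C\log^3n$, Corollary 1 answers Edmonds's first open problem. His assumption that the sensitivities stay away from zero becomes a conclusion. Theorem 1.3 gives a quantitative form of his per-point conjecture while $\mathbf R_t$ changes.

**Scope and Limitations:** Edmonds's rank theorem allows a broader class of $f_3$ and reaches $MM'=D$ exactly. We need a large constant and a frozen tail of polynomial size. The trained weights move very little, but the tail amplifies their motion, and the proof does not linearize it. Targets chosen adversarially after seeing the tail are not covered. We make no claim about generalization.

## 14 Open Problems

1. **Constant Depth.** The fields at different data points then remain correlated. For which fixed data does the floor survive?
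2. **The Constant.** How close to one can $MM'/D$ be for these readouts?
3. **A Narrow Tail.** Can its width be reduced to $O(M')$?
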